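# Nearly Optimal Combination of Algorithms on a Sparse Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to divide one processor among $n\ge2$ deterministic solvers, with free switching, so as to minimize the expected solution time on a training set of $m$ instances. Known $(1+\epsilon)$-approximation schemes search a product grid whose size grows like $\epsilon^{-n}$. We lower this exponent to $n-1/2$. For fixed $n$ and equally likely instances, our scheme takes $\tilde O(m+\epsilon^{-(n-1/2)})$ arithmetic operations. For arbitrary $n$ and smallest instance probability $p_{\min}$, it takes $2^{O(n)}m\,\epsilon^{-(n-1/2)}\log^6(2/(\epsilon p_{\min}))$ operations. We also show that, for fixed $n\ge4$, time $(m+1/\epsilon)^c$ with $c<n-2$ would give an exponential improvement over exhaustive search for satisfiability of general Boolean formulas.

## 1 Introduction

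Solvers for a hard problem tend to be fast on different instances. When the right solver cannot be recognized in advance, it pays to interleave several of them according to a schedule fitted to a training set. Calculating that schedule is itself a hard problem.

Petrik [1] formulated it as a Markov Decision Process (MDP) whose states record the time given to each algorithm. By coarsening the time grid, he obtained an approximation scheme for a constant number of algorithms [1, Theorem 5]. His model assumes that exactly one algorithm solves each instance. That case amounts to sequencing chains of jobs, which can be done exactly in polynomial time [2]. The difficulty therefore lies in instances shared by several algorithms.

The general problem was studied by Petrik and Zilberstein [3] and by Sayag, Fine and Mansour [4]. Exact dynamic programming uses up to $(m+1)^n$ states. Streeter, Golovin and Smith [5], building on [6], gave a polynomial 4-approximation and showed that any smaller constant is NP-hard when $n$ is part of the input. They also gave the best approximation scheme known to us. For run times in $[1,B]$, it finds a shortest path in a geometric product grid with about $(\epsilon^{-1}\log B)^n$ states.

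Our main result, Theorem 2, needs only $2^{O(n)}\epsilon^{-(n-1/2)}\log^5(2/(\epsilon p_{\min}))$ states. It lowers the exponent of $1/\epsilon$ for every $n\ge2$, and it does not depend on the range of the run times. An instance may be solvable by any number of the algorithms.

The approach has two parts. First, some nearly optimal schedule switches rarely. This follows from Smith's exchange argument [7], in the way that a convex curve is approximated by $O(\epsilon^{-1/2})$ segments [8]. Second, each switch can be replaced by a short cascade, in which the allocation of one algorithm gains binary digits while that of another loses them. The cascade turns only at points of a sparse grid [9]. The same trade of resolutions underlies butterfly algorithms in numerical analysis [10].

Section 2 defines the framework, and Section 3 constructs the schedule with few switches. Section 4 presents the sparse MDP and the approximation scheme. Section 5 examines how far the exponent could be lowered.

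## 2 General Framework

We use the framework of [1] with the following assumptions:

- A1 The algorithms $a_1,\dots,a_n$, $n\ge2$, are deterministic and can be suspended and resumed at no cost.
- A2 One schedule is used for all instances, and it stops at the first solution.
- A3 The set $Q$ has $m$ instances, with given probabilities $p(q)\ge p_{\min}>0$ and given run times $Ts_i(q)\in(0,\infty]$. Each instance has at least one finite run time.

A schedule divides the processor among the algorithms in arbitrary, time-dependent fractions. Let $x_i(t)$ be the total allocation of $a_i$ up to time $t$. Instance $q$ is solved as soon as $x_i(t)\ge Ts_i(q)$ for some $i$. The *survival function* and the *expected solution time* are
$$S(x)=\mathbf P[Ts_i(q)>x_i\text{ for all }i],\qquad T(x)=\int_0^\infty S(x(t))\,dt. \tag{1}$$
Let $T^*$ be the optimum and $\mu=\mathbf E[\min_i Ts_i(q)]$. Then $\mu\le T^*\le n\mu$, where the upper bound comes from equal shares. We write $|x|=\sum_i x_i$. Logarithms are binary, and $\tilde O$ hides powers of $\log(2m/\epsilon)$.

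A *sequential* schedule is a finite sequence of *tasks*, each of which runs one algorithm. Consecutive tasks belong to different algorithms, and a *switch* takes place between them. The path $x(t)$ is then a staircase with $|x(t)|=t$.

As is well known, some optimal schedule is sequential. To see this, cut the computation of each $a_i$ at the finite values $Ts_i(q)$. Given any schedule, running these pieces one at a time in their order of completion delays none of them, and there are only finitely many orders. An optimal schedule solves every instance by time $T^*/p_{\min}\le n\mu/p_{\min}$.

**Lemma 1.** *Cut the tasks of a sequential schedule into pieces. Let $|A|$ be the length of a piece $A$, and $w(A)$ the probability of the instances solved during it. Permute the pieces, keeping the order within each algorithm. Then $T$ increases by at most*
$$\sum \big(w(A)|B|-w(B)|A|\big),$$
*where the sum is over the pairs in which $B$ overtakes $A$.*

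*Proof.* An instance solved at some point of $A$ is still solved by that point of $A$. The point is delayed by the pieces that overtake $A$ and advanced by those that $A$ overtakes. □

## 3 Policy with Few Switches

In this section we simplify an optimal schedule. The simplified schedule is used only in the analysis.

### 3.1 Regular Schedules

Fix $0<\epsilon\le1$, and let $L$ be the least power of 4 with $L\ge6/\epsilon$. Put
$$\sigma=\frac{\mu}{nL},\qquad \eta=\frac1{n\sqrt L},\qquad \theta(t)=\max\{\sigma,\eta t\}.$$
A sequential schedule $x$ with an infinite last task is *regular* if some of its tasks can be designated *long* so that:

- R1 A long task starting at time $t$ has length at least $\theta(t)/2$.
- R2 Two tasks of the same algorithm are both long, or have a long task strictly between them.
- R3 The sum of $\theta(t)S(x(t))$ over all switch times $t$ is at most $6nT(x)$.

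### 3.2 Properties

**Lemma 2.** *There is a regular schedule $x$ with $T(x)\le(1+2/L)T^*$ that solves all instances by time $n\mu/p_{\min}$.*

*Proof.* Take an optimal sequential schedule $A_1,\dots,A_r$, ending when the last instance is solved. Put $\rho_j=w(A_j)/|A_j|$ and $\rho_{r+1}=0$. Exchanging a final portion $A'$ of $A_j$ with $A_{j+1}$ cannot improve the schedule. Lemma 1 therefore gives $w(A')\ge\rho_{j+1}|A'|$. In particular, $\rho_1\ge\rho_2\ge\cdots$.

Define $\rho^+(t)=\rho_{j+1}$ during $A_j$, and $\rho^+(t)=0$ after $A_r$. The probability of being unsolved at time $v$ is then at least $\int_v^\infty\rho^+(t)\,dt$. Integration over $v$ yields
$$T^*\ge\int_0^\infty t\rho^+(t)\,dt. \tag{2}$$

Divide the tasks into *rounds* starting at times $0=u_0<u_1<\cdots$. A round starting at $u$ takes successive tasks until some algorithm has received at least $\theta(u)$ within the round, or until no task remains. The algorithm of its last task is its *leader*. The tasks before the last one have total length less than $n\theta(u)$.

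In each round, gather the tasks of each algorithm into one group. Put the leader's group last. If the previous leader is a different algorithm and has a group, put that group first. The last task of each round stays in place. Finally, prolong the very last group forever. This defines $x$, and all instances are still solved by the original finishing time. Call a task of $x$ long if it contains a leader's group.

The tasks between two consecutive long tasks are groups of one round. Their algorithms differ from each other and from the leaders on both sides. The tasks before the first long task behave likewise, so R2 holds.

A group of round $k$ starts at a time $t\le u_k+n\theta(u_k)$. Hence $\theta(t)\le\theta(u_k)+\eta(t-u_k)\le2\theta(u_k)$. Every long task begins with a leader's group, whose length is at least $\theta(u_k)$. This proves R1.

Round $k$ has at most $n$ groups, so it contributes at most $2n\theta(u_k)S(x(u_k))$ to the sum in R3. For $k\ge1$,
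$$\theta(u_k)\le\theta(u_{k-1})+\eta(u_k-u_{k-1})\le2(u_k-u_{k-1}).$$
Since $S(x(t))$ is nonincreasing, $\sum_k\theta(u_k)S(x(u_k))\le\sigma+2T(x)\le3T(x)$. This proves R3.

It remains to bound the sum in Lemma 1. The rounds with $\theta(u_k)=\sigma$ together contribute at most $n\sigma\le T^*/L$. Let $\pi_k$ be the ratio $\rho_j$ of the first original task of round $k$, and let $\pi_k=0$ after the last round. Each term of the sum has the form $|A_j||A_{j'}|(\rho_j-\rho_{j'})$. The other rounds thus contribute at most
$$\frac{n^2\eta^2}{2}\sum_{k\ge1}u_k^2(\pi_k-\pi_{k+1})=\frac1{2L}\sum_{k\ge1}\pi_k(u_k^2-u_{k-1}^2)\le\frac{T^*}{L}.$$
The last step uses (2) and $\rho^+\ge\pi_k$ on $(u_{k-1},u_k)$. □

## 4 Sparse Dynamic Policy

We now define an MDP with few states that can imitate a regular schedule. Because (1) already accounts for the probability of stopping, its transitions are deterministic.

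### 4.1 Sparse Model

**Blocks.** Let $D$ be the least number of the form $2^j\sigma$ that exceeds $n\mu/p_{\min}$. Start with $[0,D)^n$. Recursively split a cube $a+[0,s)^n$ into $2^n$ equal cubes whenever $s>\sigma$ and $|a|<ns$. The resulting cubes are the *blocks*. A block of side $s$ has *mesh* $\delta=s/L$.

For the cube containing $x$, the condition $|a|<ns$ reads $\sum_i\lfloor x_i/s\rfloor<n$. So the side of the block containing $x$ is nondecreasing in $x$. If $x$ lies in the closure of a block of side $s$, then
$$s\le\max\{\sigma,|x|/n\}\le\sqrt L\,\theta(|x|),\qquad |x|\le4ns. \tag{3}$$
The first inequality holds because the block was not split, and the last because its parent was. Consequently, the meshes of touching blocks differ by a factor of at most 4.

**Cells.** Within each block, keep splitting a cube with lower corner $a$ and upper corner $b$ whenever its side exceeds $\delta$ and $S(a)>2S(b)$. The resulting cubes are the *cells*. A cell has side $h=2^R\delta$ with $0\le R\le\log L$. If $R>0$, then $S(a)\le2S(b)$.

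**Levels.** Fix a cell and a coordinate $i$. The *lattice values* are the multiples of $\delta$ in $[a_i,b_i]$, where $a_i,b_i$ now denote coordinates of the corners. Define
$$F_i(u)=\mathbf P[Ts_i(q)\le u\mid Ts_j(q)>a_j\text{ for all }j],$$
with $F_i=0$ if $S(a)=0$. The *size* of an interval $[u,v]$ is $\max\{(v-u)/h,\ F_i(v)-F_i(u)\}$.

For $0\le\ell<R$, the set $M_i^\ell$ consists of the following lattice values:

- the multiples of $2^{-\ell}h$;
- both $u$ and $u+\delta$, whenever $(F_i(u),F_i(u+\delta)]$ contains a multiple of $2^{-\ell}$.

For $\ell\ge R$, it consists of all lattice values. These sets increase with $\ell$, and $|M_i^\ell|\le4\cdot2^\ell$. The construction gives the following property.

> (∗) If a lattice value lies strictly between two consecutive elements of $M_i^\ell$, then the interval between these elements has size at most $2^{-\ell}$.

The *level* of a lattice value is the least $\ell$ for which it belongs to $M_i^\ell$. All levels are at most $R$, and $a_i,b_i$ have level 0.

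**States.** Let $\kappa$ be the least integer with
$$2^\kappa\ge96n(2\log L+1)\sqrt L,$$
and put $N=R+\kappa$. A lattice point of the closed cell is a *state* if two of its $n$ coordinates have levels that sum to at most $N$. Every lattice point on the boundary is a state. If $R\le\kappa$, every lattice point is a state. Equal points in different cells are identified. A state $z$ is *final* if $S(z)=0$.

**Actions.** A *move* raises one coordinate of a state to reach the next state of the same cell on that line. A *transfer* rounds all coordinates of a state of a cell of mesh $\delta$ up to multiples of $2\delta$, or of $4\delta$, in index order. It is allowed if the result is another state. The cost of an action is the integral of $S$ along it.

Every action increases $|z|$, so the MDP is acyclic. By (1), a path from the origin to a final state is a sequential schedule whose expected solution time equals the cost of the path.

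### 4.2 Properties

**Theorem 1.** *Under A1–A3, the sparse MDP has a path from the origin to a final state of cost at most $(1+\epsilon)T^*$.*

The proof rests on a lemma about a single cell. A *crossing* is a part of a sequential schedule that lies in the closed cell and consists of tasks $e_0,\dots,e_k$ between lattice points. Consecutive tasks have different algorithms, but tasks of length zero are allowed. We identify a task with the closed interval traversed by its coordinate. We require that $e_0$ starts at the lower end of its coordinate's range, and that $e_k$ ends at the upper end of its range. The level $\lambda(e)$ of a task is the least level of a lattice value in it. Thus $\lambda(e_0)=\lambda(e_k)=0$.

**Lemma 3.** *Consider a crossing of a cell with $R>\kappa$. Suppose that any two of its tasks with the same algorithm both have level at most $\kappa$, or have a task of level at most $\kappa$ strictly between them. Then the crossing can be replaced by a sequence of moves with the same endpoints, increasing $T$ by at most*
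$$16k(N+1)2^{-\kappa}\delta S(b).$$

*Proof.* It suffices to reorder the crossing so that all its corners are states. If $k=0$, there is nothing to do.

In any order, a piece of size at most $\alpha$ has length at most $\alpha h$ and solves instances of probability at most $\alpha S(a)$. By Lemma 1, letting a piece of size $\alpha'$ overtake it costs at most $\alpha\alpha'hS(a)$. We measure costs in the unit
$$E=2^{-N}hS(a)\le2\cdot2^{-\kappa}\delta S(b).$$
Every task $e$ has size at most $2^{1-\lambda(e)}$. This is trivial for $\lambda(e)=0$, and otherwise follows from (∗) at level $\lambda(e)-1$.

*Selecting tasks.* Call a task *major* if its level is at most $N/2$. Since $\kappa<N/2$, all tasks of level at most $\kappa$ are major. Select all major tasks. If two consecutive major tasks have the same algorithm, then by hypothesis both have level at most $\kappa$. In that case also select one task of least level between them.

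Let $e,e'$ be consecutive selected tasks, with levels $\lambda,\lambda'$. Either both are major, or one has level at most $\kappa$ and the other at most $R$. In both cases $\lambda+\lambda'\le N$. The hypothesis also implies that their algorithms differ, and that no task between them uses either algorithm.

In each selected task choose a lattice value of least level as its *pivot*. For $e_0$ choose its start, and for $e_k$ its end.

*The cascade.* Let $e$ raise coordinate $i$ and end at $v$. Let $e'$ raise coordinate $j$ and start at $u$. Denote their pivots by $v_\lambda$ and $u_{\lambda'}$. For $\ell>\lambda$, let $v_\ell$ be the largest element of $M_i^\ell$ not above $v$. For $\ell>\lambda'$, let $u_\ell$ be the least element of $M_j^\ell$ not below $u$. Then $v_\ell$ is nondecreasing and $u_\ell$ is nonincreasing in $\ell$. Both have level at most $\ell$, and the intervals $[v_\ell,v]$ and $[u,u_\ell]$ have size at most $2^{1-\ell}$.

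Between the two pivots, coordinates $(i,j)$ pass from $(v_\lambda,u)$ to $(v,u_{\lambda'})$. Put $c_\ell=(v_\ell,u_{N-\ell})$, and let them follow the route
$$(v_\lambda,u)\to c_\lambda\to c_{\lambda+1}\to\cdots\to c_{N-\lambda'}\to(v,u_{\lambda'}).$$
From $c_\ell$ to $c_{\ell+1}$, raise coordinate $j$ first. At every corner from $c_\lambda$ to $c_{N-\lambda'}$, the two levels sum to at most $N$. These corners are therefore states, whatever lattice values the other coordinates have.

The piece $[v_\ell,v_{\ell+1}]$ is overtaken by $[u,u_{N-\ell-1}]$. The product of their sizes is at most $2^{1-\ell}2^{2-N+\ell}$, so this costs at most $8E$. The last piece $[v_{N-\lambda'},v]$ is overtaken by $[u,u_{\lambda'}]$ at cost at most $4E$. The cascade thus costs at most $(8N+4)E$.

*Unselected tasks.* Run the tasks between $e$ and $e'$, in their original order, at the point $c_{\ell^*}$, where
$$\ell^*=\begin{cases}\lfloor N/2\rfloor&\text{if $e$ and $e'$ are major,}\\ \lambda&\text{if $e$ is not major,}\\ N-\lambda'&\text{if $e'$ is not major.}\end{cases}$$
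They leave coordinates $i,j$ unchanged, so their endpoints are states. By the selection rule, each such task $g$ has $\lambda(g)\ge\max\{\ell^*,N-\ell^*\}$. It overtakes $[v_{\ell^*},v]$ and is overtaken by $[u,u_{N-\ell^*}]$. Each of these costs at most $4E$.

*Joining the cascades.* Let $e,e',e''$ be consecutive selected tasks. While $e'$ rests at its pivot, the new route runs the last piece $A$ of $e$ and then the first piece $B$ of $e''$. Both have size at most $2^{1-(N-\lambda')}$. The points before $A$ and after $B$ are states, but the point between them need not be.

If $e$ and $e''$ have the same algorithm, then $A$ and $B$ form one segment, and that point is not a corner. Otherwise $e'$ is major, and we exchange $A$ and $B$. Since $2(N-\lambda')\ge N$, this costs at most $4E$. The new corner has $v_{N-\lambda'}$ and the pivot of $e'$ among its coordinates, so it is a state.

All corners are now states. So are the two endpoints, which lie on the boundary. Each pair of consecutive selected tasks accounts for at most $(8N+8)E$, and each unselected task for at most $8E$. The total is at most $8k(N+1)E$. □

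*Proof of Theorem 1.* Follow the schedule $x$ of Lemma 2 until it leaves $[0,D)^n$. By then all instances are solved.

Within each visited cell, round every coordinate of the path up to a multiple of the mesh. This gives a crossing in which $k$ is the number of switches of $x$ in the half-open cell. If a switch occurs exactly on entry, the entering task is included with length zero. Along the path the mesh never decreases, and from one cell to the next it grows by a factor of at most 4. Hence consecutive crossings either meet or are joined by a transfer. Call the resulting schedule $x'$. It ends at a final state.

An instance solved by $x$ at time $t$ is solved by $x'$ no later than at the rounded point of $x(t)$. By (3), this point is reached by time $t+n\delta\le t+(n\sigma+t)/L$. Since $n\sigma\le T(x)$, we get $T(x')\le(1+2/L)T(x)$.

In a cell with $R\le\kappa$, the crossing is already a sequence of moves. Let $R>\kappa$. A long task that is first or last in the crossing has level 0. Any other long task lies wholly in the cell. By R1 and (3), its length before rounding is at least $h/(2\sqrt L)\ge2^{-\kappa}h$. It thus contains a multiple of $2^{-\kappa}h$, which is a lattice value and remains in the task after rounding. So every long task has level at most $\kappa$, and R2 gives the hypothesis of Lemma 3.

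Apply Lemma 3 in all these cells. There $N\le2\log L$. For a switch at time $t$ in such a cell, $S(b)\le S(x(t))$, and $\delta\le\theta(t)/\sqrt L$ by (3). By R3, the total increase is at most
$$\frac{16(2\log L+1)}{2^\kappa\sqrt L}\cdot6nT(x)\le\frac{T(x)}L.$$
The final path costs at most $(1+3/L)(1+2/L)T^*\le(1+6/L)T^*\le(1+\epsilon)T^*$. □

### 4.3 Scheduling Algorithm

Algorithm 1, shown in Figure 1, builds the MDP and solves it in one backward pass.

```
construct the blocks, cells and levels
list the states and actions, and calculate the action costs
for all states z in order of decreasing |z| do
    if S(z) = 0 then V(z) := 0
    else V(z) := minimum of cost + V(z') over actions z → z'
                 (infinity if there is no action)
end for
return the path of minimizing actions from the origin
```

**Fig. 1.** Algorithm 1

Put $\Lambda=\log(2/(\epsilon p_{\min}))$. Then $\log L=O(\Lambda)$ and $2^\kappa=O(n\Lambda\sqrt L)$.

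**Lemma 4.** *The number of states, summed over all cells, is at most $2^{O(n)}\Lambda^5\epsilon^{-(n-1/2)}$.*

*Proof.* The parent of a block of side $s$ has lower corner $2sc$, where $c$ is a nonnegative integer vector with $|c|<n$. There are fewer than $4^n$ such vectors, and so at most $8^n$ blocks of each side. The number of sides is $O(\Lambda+\log n)$.

Fix a block of side $s$. Its dyadic subcubes of side $2^{-j}s$ form at most $n2^{j(n-1)}$ diagonals, along which the upper corner of one cube is the lower corner of the next. The function $S$ is nonincreasing with values in $\{0\}\cup[p_{\min},1]$. So at most $\log(1/p_{\min})+1\le\Lambda$ cubes of each diagonal are split. It follows that the block has at most $2^{O(n)}\Lambda2^{j(n-1)}$ cells of side $2^{-j}s$.

Such a cell has $2^R=2^{-j}L$. To list its states, choose two coordinates $i\ne i'$ and a level $\ell\le R$. Then choose their values in $M_i^\ell\times M_{i'}^{N-\ell}$, and the other values freely. The list has at most
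$$n^2(R+1)\cdot16\cdot2^N(2^R+1)^{n-2}\le2^{O(n)}\Lambda\,2^\kappa\,2^{R(n-1)}$$
entries. Each block and each $j$ therefore contribute at most $2^{O(n)}\Lambda^3L^{n-1/2}$ states. Summing over the $O(\Lambda)$ values of $j$ and over the blocks proves the lemma. □

### 4.4 Approximation

We can now state the main result.

**Theorem 2.** *Under A1–A3, for every $0<\epsilon\le1$, Algorithm 1 deterministically finds a sequential schedule with expected solution time at most $(1+\epsilon)T^*$. It uses*
$$2^{O(n)}\,m\,\Lambda^6\,\epsilon^{-(n-1/2)}$$
*arithmetic operations and comparisons. For fixed $n$, it can be implemented with*
$$O\big((m+\Lambda^6\epsilon^{-(n-1/2)})\log^n(2m)\big)$$
*such operations. For fixed $n$ and equally likely instances, this is $\tilde O(m+\epsilon^{-(n-1/2)})$.*

*Proof.* The backward pass finds a cheapest path, so the guarantee follows from Theorem 1.

Let $Z$ be the bound of Lemma 4. Constructing the cells takes two evaluations of $S$ per cube examined. The levels of a cell are found from $n(2^R+1)$ evaluations, because $S(a)F_i(u)$ is a difference of two values of $S$. The states are listed as in the proof of Lemma 4. Sorting them along each direction gives the moves, and binary search gives the transfers. A state has at most $n+2$ actions for each of its cells.

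Altogether we need $n^{O(1)}Z$ evaluations of $S$ or of the cost of a segment, and $n^{O(1)}Z\log Z$ other operations. Here $\log Z=O(n\Lambda)$.

Raising coordinate $i$ of a point $z$ to $v$ costs
$$\sum_{q:\ Ts_j(q)>z_j\ \forall j}p(q)\big(\min\{Ts_i(q),v\}-z_i\big).$$
This sum and $S(z)$ can be evaluated directly in $O(mn)$ operations, which gives the first bound.

Both quantities are also combinations of a constant number of orthogonal range sums over the points $(Ts_1(q),\dots,Ts_n(q))$, with weights $p(q)$ or $p(q)Ts_i(q)$. For this purpose, infinite run times can be replaced by $2D$. For fixed $n$, range trees are built in $O(m\log^n(2m))$ operations and return each sum in $O(\log^n(2m))$ operations [11]. This gives the second bound. □

## 5 Hardness Results

We show that lowering the exponent below $n-2$ would speed up satisfiability of general Boolean formulas, built from literals by binary AND and OR gates. The reduction splits the variables into groups as in [12]. Its use of formulas, and their encoding by monotone paths, follow the ideas of [13,14]. Recently announced algorithms challenge the usual hardness hypotheses for CNF formulas (see the discussion in [15]), so we state the result only as an implication. Notation introduced below is local to this section.

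### 5.1 Setup

Fix $n\ge4$ and put $k=n-2$. Take a formula with $s$ leaves and $v\le s$ variables.

**The board.** A *board* is a set of allowed points in $\{0,\dots,J\}\times\{0,\dots,d\}$, with some inner columns labelled by literals. A monotone lattice path from $(0,0)$ to $(J,d)$ is *valid* for an assignment if it uses only allowed points and makes no vertical step in a column with a false label. We build a board recursively:

- For a literal, allow $(0,0),(1,0),(1,1),(2,1)$, and label column 1.
- For AND, start the second board at the end point of the first.
- For OR of boards with dimensions $(J_1,d_1)$ and $(J_2,d_2)$, let $J=J_1+J_2+2$ and $d=d_1+d_2+2$. Put the first board in the upper left corner, and connect it to $(0,0)$ along the left side and to $(J,d)$ along the top. Put the second in the lower right corner, and connect it along the bottom and the right side.

The two routes of an OR meet only at their ends, and each crosses the labelled columns of the other horizontally. By induction, an assignment has a valid path exactly when it satisfies the formula. Finally, shift the board up by one and allow $(0,0)$, so that every valid path starts with a vertical step. The final dimensions are $J,d=O(s)$.

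**The algorithms.** Divide the variables into $k$ nearly equal groups, and let $K=2^{\lceil v/k\rceil}$. The computation of each algorithm consists of *steps*:

- each of $X_1,\dots,X_k$ has $K$ steps of length $\xi=1/(8nK)$;
- $Y$ has $J$ steps of length $\zeta=1/(8nJ)$;
- $Z$ has $d$ steps of length 1.

Let $x_i,y,z$ count their finished steps. Map the values of $x_i$ onto the assignments of group $i$. All finite run times will be ends of steps. As in Section 2, the optimum is then attained by an order of the steps. We use unnormalized weights, so the cost of an order is the sum, over its steps $e$, of $|e|$ times the weight unsolved before $e$.

**Neutral instances.** For each step $e$, create an instance of weight $|e|$ that is solved when $e$ finishes. For each unordered pair $e,e'$, including $e=e'$, create an instance of weight $|e||e'|$ that is solved when either finishes.

For a set $U$ of steps, let $H_r(U)$ be the sum of the products of lengths over all $r$-element multisets from $U$. If $U$ is the set of unfinished steps, the unsolved weight is $H_1(U)+H_2(U)$. For $e\in U$,
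$$|e|H_r(U)=H_{r+1}(U)-H_{r+1}(U\setminus\{e\}).$$
The cost therefore telescopes, and all orders have the same cost $C_0=O(s^3)$.

**Penalties.** Put $\gamma=\zeta/(16n)$ and $\beta=\gamma\xi\zeta$. We add to the unsolved weight the function
$$\gamma\,\mathbf 1[(y,z)\notin\{(0,0),(J,d)\}]+\gamma\,\mathbf 1[(y,z)\text{ is not allowed}]+\beta\,\mathbf 1[\text{column $y$ has a label false under }x]. \tag{4}$$

This can be done by adjusting weights. Let $I_e$ indicate that step $e$ is unfinished. Consider a function of two counters that has values in $[0,c]$ and vanishes when both are maximal. Taking finite differences writes it as a combination of the functions $I_e$ and $I_eI_{e'}$, with coefficients of absolute value at most $2c$.

The function (4) is the sum of one such function of $(y,z)$, with $c=2\gamma$, and $k$ such functions of $(x_i,y)$, with $c=\beta$. Since $2\beta<\xi\zeta$ and $4\gamma+2k\beta<\zeta$, all adjusted weights remain positive.

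### 5.2 Results

Put $C=C_0+\gamma(d+J\zeta-1)$.

**Lemma 5.** *If the formula is satisfiable, some order costs at most $C+\beta/8$. Otherwise every order costs at least $C+\beta$.*

*Proof.* Of all the steps of $Y$ and $Z$, only the first avoids the first term of (4). Together they pay at least $\gamma(d+J\zeta-1)$ for it, with equality if $Z$ starts.

Given a satisfying assignment, advance the $X_i$ to it, let $(y,z)$ follow a valid path, and then finish the $X_i$. The only further penalty is the third term during steps of $Y$. It amounts to at most $\beta J\zeta\le\beta/8$.

Now let the formula be unsatisfiable. A step of some $X_i$ while $(y,z)$ is at neither end of the board costs an additional $\gamma\xi\ge\beta$. Without such a step, the assignment stays fixed while the board is traversed, and the path is not valid for it. The path then visits a point that is not allowed, which costs at least $\gamma\zeta\ge\beta$, or makes a vertical step in a false column, which costs $\beta$. □

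**Theorem 3.** *Fix $n\ge4$ and $0<\alpha<1$. Consider inputs with $n$ algorithms in which each instance is solvable by at most two of them. Suppose that a $(1+\epsilon)$-approximate sequential schedule can be found in time $O((m+1/\epsilon)^{n-2-\alpha})$, up to a factor polynomial in the maximum bit length of an input number. Then satisfiability of formulas with $v$ variables and $s$ leaves can be decided in time $2^{(1-\alpha/(n-2))v}s^{O(1)}$.*

*Proof.* We first reduce the number of instances. Merge those that only one algorithm solves, if they agree in the algorithm and the run time. Their total weights are available in closed form. Apart from the pairs of steps of two different $X_i,X_j$, this leaves $O(Ks+s^2)$ instances.

The weights of those pairs were not adjusted. For given $i\ne j$, their unsolved weight is $(K\xi)^2$ times the area of $[x_i/K,1)\times[x_j/K,1)$. For $P$ a power of two, the van der Corput set has $P$ points in $[0,1)^2$, and the fraction of them in any axis-parallel box differs from its area by $O(\log P/P)$ [16, Section 2.1].

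Replace the $K^2$ pairs by one instance for each point $(f,g)$ of this set. It has weight $(K\xi)^2/P$, and is solved by step $\lfloor Kf\rfloor+1$ of $X_i$ or step $\lfloor Kg\rfloor+1$ of $X_j$. The total length of all steps is at most $d+1$, and $1/\beta=O(Ks^2)$. Hence some $P=Ks^{O(1)}$ changes the cost of every order by at most $\beta/8$.

By Lemma 5, the optimum is now at most $C+\beta/4$ for a satisfiable formula, and at least $C+7\beta/8$ otherwise. With $\epsilon=\beta/(2(C+\beta))$, the cost of a $(1+\epsilon)$-approximate schedule distinguishes the two cases. This cost is computed in nearly linear time by prefix sums and binary search. Normalizing the weights does not affect the approximation ratio.

Both $m$ and $1/\epsilon$ are at most $Ks^{O(1)}$, as is the construction time. All input numbers have $O(\log(Ks))$ bits. The total time is $K^{k-\alpha}s^{O(1)}$, which is the claimed bound. □

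In particular, an exact algorithm with running time $O(m^{n-2-\alpha})$ would have the same consequence.

## 6 Conclusion

A nearly optimal dynamic schedule of deterministic algorithms can be found without searching a full product grid. The sparse MDP lowers the exponent of $1/\epsilon$ from $n$ to $n-1/2$, allows instances shared by several algorithms, and does not depend on the range of the run times.

The best exponent remains open. For $n\ge4$, Theorem 3 is a conditional obstacle to going below $n-2$, which leaves a gap of $3/2$. Our improvement is asymptotic. The constants are large, the method has not been tested experimentally, and exact dynamic programming remains preferable when $m$ is much smaller than $1/\epsilon$.
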